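# A Nonlinear Müntz Theorem for Complete Memories Built from One Analytic Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks that encode a continuous time signal in uncoupled copies of one nonlinear unit, the copies differing only in speed. Take any analytic, contracting, first order unit whose steady state has nonzero derivative with respect to the input, and let the inputs have bounded amplitude and slope. We prove that a set of rates bounded away from zero gives a complete memory, and hence a universal approximator of fading memory maps, if and only if the sum of the time constants diverges. With $m$ equally spaced rates and outputs known to within $\eta$, a fixed window of the past is determined with error of order $1/m+1/\log(1/\eta)$. No choice of rates improves this order, and no continuous memory with $m$ variables improves the order $1/m$. For smooth inputs, we also prove completeness for analytic contracting units of any order with only one observed output. This requires linearizations that are smoothly diagonalizable with real modes, a simple slowest mode of nonzero gain, and nonzero impulse response moments. Examples show that neither analyticity nor, in higher order, the extra smoothness of the inputs can simply be dropped.

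**Keywords:** dynamic neural networks, habituation, complete memory, fading memory, Müntz theorem

## 1 INTRODUCTION

A system that responds to a time-varying signal must keep some record of its past. Engineered systems often keep this record in a tapped delay line or a bank of linear filters [3]. Synapses, ion channels and many electronic devices instead relax toward a state set by the present input, according to a nonlinear law that the designer does not choose. A variety of relaxation speeds is often available, and such variety is observed to help computation [5].

Stiles and Ghosh [14] studied one such law, habituation. Their unit is the Euler discretization of

$$\dot w=\lambda\big(\alpha(1-w)-w\,x(t)\big). \tag{1}$$

They called a family of units a *complete memory* when it distinguishes any two input histories. They proved that habituation units have this property when both parameters may be tuned, and that a complete memory followed by a feedforward network is a universal approximator on finite time intervals. They left two questions open. Which other mechanisms give complete memories? And how many units are needed, compared with a delay line?

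Separation of histories is the hypothesis of the general approximation theorems in [15] and [8]. It has been verified for particular families, such as linear filters [1], [18] and dynamic synapses with adjustable parameters [9]. Universality is also known for recurrent networks whose weights may be chosen [6], and bounds on the number of units are known for linear recurrences [11]. These arguments use linearity or the freedom to tune the unit. They do not apply to a given nonlinear device, driven by large signals, of which only the speed can be changed.

The closest earlier work comes from inverse problems. Simon [13] wrote the solution of the Riccati equation of Schrödinger theory as a Laplace transform in the spectral parameter. Street [16] extended this idea to vector fields that are polynomial in the state and have real diagonalizable linearizations. In our language, he proved that the *whole state*, known at *all large rates*, determines a $C^2$ path of steady states. His Laplace representation is local and holds up to an exponentially small error. We take the idea of such a representation from these two papers. To count units we need it to be exact, Lipschitz in both directions, and locally onto. To treat a unit with hidden state variables we need a different argument.

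In this paper we answer both questions, in continuous time, for all analytic contracting first order mechanisms with nonzero static gain. Section 2 shows that every such mechanism acts as a leaky integrator applied to a transformed history. From this we obtain the exact condition for completeness on rates bounded away from zero, and the optimal order of error in the number and precision of the units. We then give a completeness theorem for higher order units. Section 3 contains examples and counterexamples, and Section 4 concludes. The proofs of the theorems are in the Appendix.

## 2 RELAXATION MECHANISMS FOR ENCODING TEMPORAL INFORMATION

### 2.1 General Structure

An input is a continuous function $x:\mathbb R\to[0,1]$. Signals with several components can be handled with one bank of units per component. Let $K_L$ be the set of inputs with Lipschitz constant at most $L>0$, as in [1]. Let $S$ be the set of infinitely differentiable inputs with every derivative bounded. We write $\|x\|_T=\max_{-T\le t\le0}|x(t)|$.

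A unit of order $n$ and rate $\lambda>0$ has state $w\in\mathbb R^n$, scalar output $h(w)$, and dynamics

$$\dot w=\lambda F(w,x(t)). \tag{2}$$

We call $(F,h)$ a *mechanism* if there is a compact convex set $J$ with the following properties.

1. $F$ is real analytic near $J\times[0,1]$, and $h$ is real analytic near $J$.
2. For some $\kappa>0$, $u^{\mathsf T}F_w(w,p)u\le-\kappa|u|^2$ for all $(w,p)\in J\times[0,1]$ and all $u$.
3. No solution leaves $J$, and each constant input $p$ has a steady state $\varphi(p)$ in the interior of $J$.

The function $\varphi$ is analytic by the implicit function theorem. Suppose $w$ is a solution in $J$, and $\bar w$ is a curve in $J$ with $|\lambda^{-1}\dot{\bar w}-F(\bar w,x)|\le\epsilon$ on $[t-T,t]$. Differentiating $|w-\bar w|^2$ gives

$$|w(t)-\bar w(t)|\le\epsilon/\kappa+e^{-\kappa\lambda T}\operatorname{diam}J. \tag{3}$$

Hence exactly one solution lies in $J$ at all past times, and every other solution in $J$ approaches it. For this solution we put $b_\lambda(x)=h(w(0))$. The output at time $t$ is $b_\lambda(x(t+\cdot))$.

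A set $\Lambda$ of rates is a *complete memory* on a class of inputs if any two inputs of the class with $b_\lambda(x)=b_\lambda(\bar x)$ for all $\lambda\in\Lambda$ agree on $(-\infty,0]$. The boundedness, causality and time-invariance also required in [14] hold automatically.

A *regular first order mechanism* is one with $n=1$, $h(w)=w$, and $\varphi'\ne0$ on $[0,1]$. Some condition on $\varphi$ is unavoidable, since two constant inputs with the same steady state are confused at every rate. For such a mechanism put $a(p)=-F_w(\varphi(p),p)$, and let $a_-$ and $a_+$ be the minimum and maximum of $a$.

### 2.2 Mathematical Properties

The leaky integrator $F=p-w$ has $b_\lambda(x)=\lambda\int_0^\infty e^{-\lambda v}x(-v)\,dv$. The first theorem gives the same formula for every regular first order mechanism, after a change of history that does not depend on $\lambda$.

**Theorem 1** *Fix a regular first order mechanism and $L>0$. There are constants $\sigma,C,\epsilon_0>0$, and for each $x\in K_L$ a locally Lipschitz function $X$ on $[0,\infty)$, called its equivalent history, with the following properties.*

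*(a) $|X(v)|+|X'(v)|\le Ce^{\sigma v}$ almost everywhere, and for $\lambda>\sigma$,*

$$b_\lambda(x)=\lambda\int_0^\infty e^{-\lambda v}X(v)\,dv. \tag{4}$$

*(b) For each $T>0$ there is $C_T$ such that for all $x,\bar x\in K_L$,*

$$C_T^{-1}\max_{[0,a_-T]}|X-\bar X|\le\|x-\bar x\|_T\le C_T\max_{[0,a_+T]}|X-\bar X|.$$

*(c) Every Lipschitz $X$ with $X(0)=\varphi(1/2)$ and $\|X'\|_{L^1}+\|X'\|_{L^\infty}\le\epsilon_0$ is the equivalent history of some $x\in K_L$, for which Equation 4 holds for all $\lambda>0$.*

It follows that the classical Müntz condition decides completeness, whatever the nonlinearity.

**Theorem 2** *Fix a regular first order mechanism, $L>0$, and a set of rates with $\inf\Lambda>0$. Then $\Lambda$ is a complete memory on $K_L$ if and only if*

$$\sum_{\lambda\in\Lambda}\frac1\lambda=\infty. \tag{5}$$

In particular, an infinite sequence of rates drawn independently from any distribution without atoms is almost surely complete, because infinitely many of them fall in some compact subinterval of $(0,\infty)$.

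We next turn to efficiency. Suppose the outputs are known to within $\eta$. The uncertainty that remains about the last $T$ units of time is

$$\rho(\Lambda,\eta)=\sup\big\{\|x-\bar x\|_T:\ x,\bar x\in K_L,\ |b_\lambda(x)-b_\lambda(\bar x)|\le\eta\text{ for all }\lambda\in\Lambda\big\}.$$

We read $1/\log(1/\eta)$ as zero when $\eta=0$.

**Theorem 3** *Fix a regular first order mechanism and $L,T,\omega>0$. There are $c,C>0$, depending on these data, such that the following hold for $m\ge1$ and $0\le\eta\le1/2$.*

*(a) Equally spaced rates satisfy*

$$\rho(\{\omega,2\omega,\dots,m\omega\},\eta)\le C\Big(\frac1m+\frac1{\log(1/\eta)}\Big).$$

*(b) Every set of $m$ rates satisfies the reverse inequality with $c$ in place of $C$. Moreover, every map from $K_L$ to $\mathbb R^m$ that is continuous in the supremum norm confuses two inputs with $\|x-\bar x\|_T\ge\min(1,LT/(m+1))$.*

*(c) Let $\Lambda$ consist of $m$ independent rates uniform on $(0,m)$. For each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that $\rho(\Lambda,0)\le C_\epsilon m^{-1+\epsilon}$ with probability tending to one as $m\to\infty$.*

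*(d) For the habituation mechanism of Equation 1 with $\alpha>0$, and for $LT\ge1$,*

$$\rho(\{1/T,2/T,\dots,m/T\},0)\le C_\alpha LT/m,$$

*where $C_\alpha$ depends only on $\alpha$.*

A delay line with $m$ evenly placed taps leaves an uncertainty of at most $LT/m+\eta$. On a fixed window, therefore, every regular first order mechanism matches the delay line in the number of units, up to a constant factor, and both are optimal. In general our factor may grow rapidly with $LT$. For habituation it does not, by part (d). The two memories differ in precision. An error $\epsilon$ requires on the order of $1/\epsilon$ digits from the relaxation units, against $\log(1/\epsilon)$ from the taps.

For a unit of higher order, one output does not reveal the state. Completeness can nevertheless be deduced from small signal data alone. Let $A(p)=-F_w(\varphi(p),p)$, and suppose that

$$A(p)=O(p)\operatorname{diag}(a_1(p),\dots,a_n(p))\,O(p)^{-1},\qquad 0<a_1(p)<a_j(p)\quad(j\ge2), \tag{6}$$

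with $O$ real and smooth on $[0,1]$. Define the modal gains $c_j=(\nabla h(\varphi)\,O)_j\,(O^{-1}\varphi')_j$, where $\nabla h$ is a row vector. The linearization at input level $p$ and rate one has impulse response $\sum_jc_ja_je^{-a_jt}$. Its $k$th moment is $k!\,\mu_k(p)$, where

$$\mu_k=\sum_jc_ja_j^{-k}=\nabla h(\varphi)A^{-k}\varphi'.$$

**Theorem 4** *Let a mechanism of any order satisfy Equation 6. Suppose $c_1(p)\ne0$ and $\mu_k(p)\ne0$ for all $p\in[0,1]$ and all integers $k\ge0$. Then every set of rates with $\inf\Lambda>0$ that satisfies Equation 5 is a complete memory on $S$.*

Finally we attach a feedforward stage. A real function $f$ on a class of inputs has *fading memory* if for each $\epsilon>0$ there are $T,\delta>0$ such that $\|x-\bar x\|_T\le\delta$ implies $|f(x)-f(\bar x)|\le\epsilon$.

**Corollary 1** *Let $K$ be $K_L$, or a subset of $S$ defined by bounds $|x^{(k)}|\le L_k$, $k\ge1$. A set $\Lambda$ is complete on $K$ if and only if every fading memory $f$ can be approximated uniformly on $K$ by multilayer perceptrons fed by finitely many $b_\lambda$, $\lambda\in\Lambda$. In the setting of Theorem 3(a), if $|f(x)-f(\bar x)|\le\|x-\bar x\|_T$, then $m$ memory units suffice for an error of $C/m$.*

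Since $K$ is invariant under time shifts, these approximations hold uniformly over all time.

## 3 EXAMPLES AND COUNTEREXAMPLES

### 3.1 Mechanisms Covered by the Theorems

Habituation is a regular first order mechanism, with $J=[0,2]$, $a=\alpha+p$ and $\varphi=\alpha/(\alpha+p)$. Thus $\alpha$ need not be varied. Other examples are:

- the gating variable $F=\alpha(p)(1-w)-\beta(p)w$, with $\alpha,\beta$ positive and analytic and $(\alpha/\beta)'\ne0$;
- the self-coupled neuron $F=-w+\tanh(\theta w+p)$ with $\theta<1$;
- the capacitor with a diode leak, $F=p-\sinh w$.

Theorem 4 covers connected networks of unit capacitors and nonlinear resistors observed at any one node. Precisely, let $F=-\nabla V(w)+pu$ and $h=w_i$, where $u\ne0$ has nonnegative entries. Let $V$ be analytic and strongly convex, with an irreducible Hessian whose off-diagonal entries are nonpositive. A large ball serves as $J$. By Rellich's theorem, an analytic one parameter family of symmetric matrices has analytic orthonormal eigenvectors [7]. The matrix $A^{-1}$ has positive entries, so by the Perron–Frobenius theorem $a_1$ is simple with a positive eigenvector. Since $\varphi'=A^{-1}u$, the gain $c_1$ and all the $\mu_k$ are positive.

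### 3.2 Effect of Dropping Analyticity

Theorem 2 fails for infinitely differentiable $F$. (For a related failure of uniqueness, for Laplace transforms with smooth weights, see [17].) Let $F=G(p-w)$, where $G$ is smooth, $G'>0$, $G(0)=0$, and $G(u)=e^u$ for $u\ge1/4$.

Take two different inputs in $K_L$ that vanish before time $-T$ and agree until a time $t_1<0$. On $[t_1,0]$ let both be at least $1/2$ and have the same value of $\int e^{x}dt$. If $\lambda\le1/(4eT)$, the state remains in $[0,1/4]$ up to time zero. Then $\frac d{dt}e^w=\lambda e^x$ on $[t_1,0]$, so this whole interval of rates confuses the two inputs.

### 3.3 A Signal Invisible at Every Rate

The class $S$ in Theorem 4 cannot be replaced by $K_L$. Put $u=2x-1$ and consider

$$\dot w_1=\lambda(u-w_1),\qquad\dot w_2=2\lambda(\tanh2u-w_2),\qquad h=w_1+w_2.$$

Both modal gains are positive, so Theorem 4 applies. With $U(s)=u(-s)$,

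$$b_\lambda(x)=\lambda\int_0^\infty e^{-\lambda s}\big(U(s)+\tanh2U(s/2)\big)\,ds.$$

On $[1,2]$ let $U$ be a nonzero smooth bump, supported in $(1,2)$, with $|U|\le1/2$. Extend it to $(0,\infty)$ by $U(2s)=-\tanh2U(s)$. The slope does not increase as $s$ doubles. For $s\le1$ we have $|U(s)|\le\frac23|U(2s)|$ and $|U'(s)|=|U'(2s)|/(1-U(2s)^2)$. The product of these last factors converges, so $U$ is Lipschitz, with as small a constant as we please.

The resulting input gives output zero at every rate, as does the constant input $1/2$. Each of $w_1$ and $w_2$ alone gives a complete memory on $K_L$, but their sum does not.

## 4 CONCLUSIONS

The completeness of habituation reflects a general property of analytic relaxation. For every regular first order mechanism, varying the time constant is enough, the same condition on the rates applies, and the error has the same optimal order in the number and precision of the units. For worst case recovery of Lipschitz signals on a fixed window, the choice of nonlinearity affects only the constants.

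We have counted memory units and have not bounded the size of the feedforward stage. Other open cases are rates accumulating only at zero, monotone steady states with critical points, oscillatory units, and error bounds for higher order units.

## 5 APPENDIX

A bar marks a quantity belonging to a second input, and $\Delta$ denotes the difference between the two. The constants $c$ and $C$ may change from line to line.

### 5.1 Proof of Theorem 1

We first choose coordinates in which the unit is linear for each constant input. This is Poincaré linearization with a parameter, followed by a normalization.

**Lemma 1** *There is an analytic change of input variable $q=q(p)$, with $q'\ne0$ and $q(1/2)=0$, and a series $\Psi(z,q)=\varphi(q)+\sum_{k\ge1}\psi_k(q)z^k$ with $\psi_1>0$, such that*

$$F(\Psi,q)=-a(q)\,z\,\Psi_z,\qquad\Psi_q/\Psi_z=1+\sum_{k\ge2}g_k(q)z^k. \tag{7}$$

*Here $F$, $a$ and $\varphi$ are regarded as functions of $q$. For some $M\ge1$, the functions $\psi_k,\psi_k',g_k,g_k'$ are bounded by $M^k$.*

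**Proof of Lemma.** Near the curve $w=\varphi(p)$ we have $-a/F=1/(w-\varphi)+\ell(w,p)$ with $\ell$ analytic. The function $\Phi=(w-\varphi)\exp\int_\varphi^w\ell(u,p)\,du$ satisfies $F\Phi_w=-a\Phi$, and $\Phi_w=1$ on the curve. Its inverse $\Psi^0(\cdot,p)$ therefore satisfies the first identity. So does $\Psi(z,p)=\Psi^0(\gamma(p)z,p)$ for any positive analytic $\gamma$. With $g^0=\Psi^0_p/\Psi^0_z$,

$$\Psi_p/\Psi_z=g^0(\gamma z,p)/\gamma+z\gamma'/\gamma.$$

Choose $\gamma$ so that $\gamma'/\gamma=-g^0_z(0,p)$. The right side becomes $\varphi'/\gamma+O(z^2)$, and we put $q=\int_{1/2}^p\varphi'/\gamma$. The bounds follow from Cauchy's estimates and compactness. ∎

Next we measure the age of the input on the unit's own clock. Define

$$r(s)=\int_0^sa(x(-u))\,du,\qquad\xi(r(s))=q(x(-s)).$$

Equation 2 becomes $dw/dr=-\lambda F(w,\xi)/a(\xi)$. The clock solves $dr/ds=a(\xi(r))$, and its inverse solves $ds/dr=1/a(x(-s))$. Thus Lipschitz histories $x$ correspond one to one to Lipschitz functions $\xi$ with values in $q([0,1])$, with comparable Lipschitz constants. Gronwall's inequality applied to the two clock equations gives, for inputs in $K_L$,

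$$C_T^{-1}\max_{[0,a_-T]}|\Delta\xi|\le\|\Delta x\|_T\le C_T\max_{[0,a_+T]}|\Delta\xi|. \tag{8}$$

For $\sigma\ge0$ and functions on $[0,\infty)$, put

$$|f|_\sigma=\int_0^\infty e^{-\sigma v}|f(v)|\,dv+\frac1{1+\sigma}\operatorname*{ess\,sup}_v e^{-\sigma v}|f(v)|.$$

This norm is submultiplicative under convolution, and delaying $f$ by $u$ multiplies it by $e^{-\sigma u}$. We write $f^{*k}$ for a convolution power and $1*f$ for the primitive of $f$ that vanishes at zero.

**Lemma 2** *There is $\beta_0\in(0,1/(4M)]$, depending only on the mechanism, with the following property. If $\sup_r|\xi'(r+\cdot)|_\sigma\le\beta\le\beta_0$, then the equation*

$$Z_r(v)=\xi'(r+v)+\sum_{k\ge2}\int_0^vg_k(\xi(r+u))\,\xi'(r+u)\,Z_{r+u}^{*k}(v-u)\,du \tag{9}$$

*has a unique jointly measurable solution with $\sup_r|Z_r|_\sigma\le2\beta_0$, and this supremum is at most $2\beta$. Put $Y_r^k=1*Z_r^{*k}$ and*

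$$X=\varphi(\xi(0))+\sum_{k\ge1}\psi_k(\xi(0))\,Y_0^k. \tag{10}$$

*Then $|X'|_\sigma\le C\beta$, and Equation 4 holds for $\lambda>\sigma$.*

**Proof of Lemma.** On the ball $\sup_r|Z_r|_\sigma\le2\beta_0$, Minkowski's inequality bounds the sum in Equation 9 by $\beta\sum_{k\ge2}(2M\beta_0)^k$. Its Lipschitz constant is at most $\beta\sum_{k\ge2}kM^k(2\beta_0)^{k-1}$. For small $\beta_0$ these are at most $\beta$ and $1/2$. The contraction principle gives $Z$, and the bound on $X'$ follows.

For $\lambda>\sigma$ let $z(r)=\int_0^\infty e^{-\lambda v}Z_r(v)\,dv$, so that $|z|\le2\beta$. Transforming Equation 9 gives

$$z(r)=\int_r^\infty e^{-\lambda(u-r)}\,(\Psi_q/\Psi_z)(z(u),\xi(u))\,\xi'(u)\,du.$$

Hence $z'=\lambda z-(\Psi_q/\Psi_z)\xi'$. By Equation 7, the function $w=\Psi(z,\xi)$ satisfies $w'=\lambda z\Psi_z=-\lambda F(w,\xi)/a(\xi)$. It lies in $J$ if $\beta_0$ is small. Therefore

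$$b_\lambda(x)=\Psi(z(0),\xi(0))=X(0)+\int_0^\infty e^{-\lambda v}X'(v)\,dv,$$

which is Equation 4. ∎

For $x\in K_L$ we have $|\xi'(r+\cdot)|_\sigma\le CL/\sigma$. We fix $\sigma>0$ so that this is at most $\beta_0$, and part (a) follows.

For part (b) we need an estimate that involves $\Delta\xi$ but not its derivative.

**Lemma 3** *Let $\delta=\Delta\xi$ and $d(t)=\max_{[0,t]}|\delta|$. For each $R$ there is $C$ such that, for inputs in $K_L$ and $v\le R$,*

$$|\Delta X(v)-\psi_1(\xi(0))\,\delta(v)|\le C|\delta(0)|+C\int_0^vd(t)\,dt.$$

**Proof of Lemma.** We work on the triangle $r,v\ge0$, $r+v\le R$. Let $\epsilon_k=k(2\beta_0)^{k-1}$, so that $\sum M^k\epsilon_k<\infty$. Each $Y_r^k$ vanishes at zero and is $C\epsilon_k$-Lipschitz in $v$. If $f$ and $\bar f$ have norm at most $2\beta_0$ and $k\ge2$, then $f^{*k}-\bar f^{*k}=(f-\bar f)*H$ with $|H|_\sigma\le\epsilon_k$. Consequently

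$$|1*f^{*k}-1*\bar f^{*k}|(v)\le C\epsilon_k\int_0^v|1*f-1*\bar f|. \tag{11}$$

Let $\Gamma_k$ be a primitive of $g_k$. Integration of Equation 9 gives

$$Y_r^1(v)=\xi(r+v)-\xi(r)+\sum_{k\ge2}\int_0^v(\Gamma_k\circ\xi)'(r+u)\,Y^k_{r+u}(v-u)\,du. \tag{12}$$

Replacing $(r,v)$ by $(r+t,v-t)$ only changes $\xi(r)$ to $\xi(r+t)$ and removes $[0,t]$ from the integrals. Thus $Y^1$ is Lipschitz in the direction $(1,-1)$. It is Lipschitz in $v$, and so also in $r$. Equation 11, applied to $Z_r$ and $Z_{r+t}$, now shows that $Y^k$ is $C\epsilon_k$-Lipschitz in both variables.

Let $y(t)=\max_{r+v\le t}|\Delta Y_r^1(v)|$. The difference of the $k$th integrals in Equation 12 for the two inputs is

$$\int_0^v(\Gamma_k\circ\bar\xi)'(r+u)\,\Delta Y^k_{r+u}(v-u)\,du+\int_0^v(\Gamma_k\circ\xi-\Gamma_k\circ\bar\xi)'(r+u)\,Y^k_{r+u}(v-u)\,du.$$

By Equation 11, the first term is at most $CM^k\epsilon_k\int_0^{r+v}y$. We integrate the second by parts. The boundary term at $u=v$ vanishes, and what remains is at most

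$$CM^k\epsilon_k\Big(v|\delta(r)|+\int_r^{r+v}|\delta|\Big)\le CM^k\epsilon_k\int_0^{r+v}d.$$

Summing over $k$,

$$|\Delta Y_r^1(v)-\delta(r+v)+\delta(r)|\le C\int_0^{r+v}(y+d). \tag{13}$$

Hence $y(t)\le2d(t)+C\int_0^t(y+d)$. Since $d$ is nondecreasing, Gronwall's inequality gives $y\le Cd$.

Now take differences in Equation 10. The change in the coefficients contributes at most $C|\delta(0)|$. The terms with $k\ge2$ contribute at most $C\int_0^vd$, by Equation 11. The term with $k=1$ is given by Equation 13 with $r=0$. ∎

Lemma 3 gives $\max_{[0,R]}|\Delta X|\le Cd(R)$. In the other direction, $|\delta(0)|\le C|\Delta X(0)|$ because $\varphi'\ne0$. Since $\psi_1$ is bounded below, the lemma gives $d(v)\le C\max_{[0,R]}|\Delta X|+C\int_0^vd$, and so $d(R)\le C\max_{[0,R]}|\Delta X|$. With Equation 8, this proves part (b).

For part (c), let $|\chi|_0\le\beta$ and $\xi=1*\chi$. For small $\beta$ this $\xi$ comes from an input in $K_L$ with $x(0)=1/2$. Lemma 2 applies with $\sigma=0$, so Equation 4 holds for all $\lambda>0$. Since $|\cdot|_\sigma\le|\cdot|_0$, uniqueness shows that $X$ is the equivalent history already defined.

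For two such functions $\chi$ and $\bar\chi$ we have $\|\Delta(g_k(\xi)\chi)\|_{L^1}\le2M^k|\Delta\chi|_0$. Equation 9 then gives

$$\sup_r|\Delta Z_r-\Delta\chi(r+\cdot)|_0\le C\beta^2\big(|\Delta\chi|_0+\sup_r|\Delta Z_r|_0\big).$$

By Equation 10, for small $\beta$ the map $N(\chi)=X'/\psi_1(0)-\chi$ has Lipschitz constant at most $C\beta\le1/2$, and $N(0)=0$. If $|G|_0\le\epsilon_0:=\psi_1(0)\beta/2$, then $\chi\mapsto G/\psi_1(0)-N(\chi)$ is a contraction of the ball $|\chi|_0\le\beta$. Its fixed point has $X'=G$. This completes the proof of Theorem 1.

### 5.2 Proof of Theorem 2

With Theorem 1 available, we can follow the complex analytic proof of Müntz's theorem [12].

**Lemma 4** *For a mechanism of any order, suppose $\Delta b_\lambda$ agrees for large $\lambda$ with a bounded holomorphic function on a right half plane. Suppose also that it vanishes on a set $\Lambda$ with $\inf\Lambda>0$ that satisfies Equation 5. Then it vanishes for all $\lambda>0$.*

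**Proof of Lemma.** The map $(w,\lambda)\mapsto\dot w-\lambda F(w,x)$ is analytic near a solution, as a map from $C_b^1(-\infty,0]\times\mathbb R$ to $C_b(-\infty,0]$. Its derivative in $w$ is invertible by the contraction property. By Equation 3, the solution in $J$ depends continuously on $\lambda$ in this space. The implicit function theorem shows that $b_\lambda(x)$ is real analytic on $(0,\infty)$.

This settles the case in which $\Lambda$ has a finite accumulation point. Otherwise $\Lambda$ is a sequence tending to infinity. By Blaschke's theorem, a nonzero bounded holomorphic function on a right half plane cannot vanish on a real sequence tending to infinity with divergent sum of reciprocals. So $\Delta b_\lambda$ vanishes for large $\lambda$, and by analyticity for all $\lambda>0$. ∎

Suppose Equation 5 holds and $\Delta b_\lambda=0$ on $\Lambda$. By Theorem 1(a), $\Delta b_\lambda=\Delta X(0)+\int_0^\infty e^{-\lambda v}\Delta X'(v)\,dv$, which is bounded and holomorphic for $\operatorname{Re}\lambda>\sigma+1$. Lemma 4 and uniqueness of the Laplace transform give $X=\bar X$. By Theorem 1(b), the histories agree.

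Suppose instead that the sum converges. The function

$$B(s)=\frac1{(s+2)^2}\prod_{\lambda\in\Lambda}\frac{\lambda-s}{\lambda+2+s}$$

is holomorphic and not identically zero on $\operatorname{Re}s>-1$, and there $|B(s)|\le|s+2|^{-2}$. Inversion on the line $\operatorname{Re}s=-1/2$ shows that $B$ is the Laplace transform of a real function $G$ with $|G(v)|\le Ce^{-v/2}$. For small $\epsilon>0$, Theorem 1(c) gives $x\in K_L$ with $b_\lambda(x)=\varphi(1/2)+\epsilon B(\lambda)$ for all $\lambda>0$. This input is confused with the constant $1/2$ on $\Lambda$. Its history is different, since some other rate distinguishes the two.

### 5.3 Proof of Theorem 3

We use a version of Jackson's kernel.

**Lemma 5** *Let $f$ be $\ell$-Lipschitz on $[0,1]$ and let $k$ be odd. If $|\int_0^1u^if(u)\,du|\le\eta$ for $0\le i\le4k$, then $|f|\le C(\ell/k+6^{4k}\eta)$, with $C$ absolute.*

**Proof of Lemma.** Up to sign, $\sin(k\arcsin t)$ is a Chebyshev polynomial, whose coefficients have absolute sum at most $3^k$. The polynomial $Q(t)=(\sin(k\arcsin t)/t)^4$ satisfies $0\le Q\le\min(k^4,t^{-4})$ on $[-1,1]$, and $Q\ge(2k/\pi)^4$ for $|t|\le1/k$. So for $u_0\in[0,1]$,

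$$\int_0^1Q(u-u_0)\,du\ge ck^3,\qquad\int_0^1|u-u_0|\,Q(u-u_0)\,du\le Ck^2.$$

The coefficients of $Q(u-u_0)$ in powers of $u$ have absolute sum at most $6^{4k}$. Integrating $f$ against this polynomial gives $ck^3|f(u_0)|\le6^{4k}\eta+C\ell k^2$. ∎

**Part (a).** Let two inputs have outputs within $\eta$, and put $D=\Delta X$. Fix an integer $j_0$ with $(j_0-2)\omega>\sigma$. With $u=e^{-\omega v}$, the function $f(u)=u^{j_0-1}D(v)$ is $C$-Lipschitz on $[0,1]$ by Theorem 1(a). Equation 4 gives

$$\int_0^1u^if(u)\,du=\frac{\Delta b_{(i+j_0)\omega}}{i+j_0},$$

which is at most $\eta$ in modulus for $0\le i\le m-j_0$.

Take the largest odd $k$ with $4k\le m-j_0$ and $6^{4k}\le\eta^{-1/2}$. If there is none, the claim follows from $\rho\le1$. Otherwise Lemma 5 gives $|D|\le C(1/k+\eta^{1/2})$ on $[0,a_+T]$, and Theorem 1(b) gives the claim.

**Part (b).** The statement about continuous maps is the standard antipodal argument [4]. Divide $[-T,0]$ into $m+1$ equal intervals. On the $i$th, place a tent function $t_i$ of height $\frac12\min(1,LT/(m+1))$. The inputs $x_\theta=\frac12+\sum\theta_it_i$ with $\max|\theta_i|=1$ form an $m$-sphere in $K_L$. By the Borsuk–Ulam theorem, some $x_\theta$ and $x_{-\theta}$ have the same image in $\mathbb R^m$, and they are at the stated distance. In particular $\rho\ge c/m$.

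It remains to show that $\rho\ge c/\log(1/\eta)$ for $\eta>0$. Let $v_0=a_-T/2$ and $P(t)=te^{1-t}$, so that $0\le P\le1=P(1)$. For an integer $N\ge1$ put

$$X(v)=\varphi(1/2)+\frac\epsilon N\,P(v/v_0)^N\cos\big(N(v/v_0-1)\big).$$

Then $|X'(v)|\le(\epsilon/v_0)(P+|P'|)(v/v_0)$. For a fixed small $\epsilon\le1/e$, Theorem 1(c) therefore applies for every $N$ and gives an input $x$. Using $N!\le e\sqrt N(N/e)^N$, we find for every $\lambda>0$ that

$$|b_\lambda(x)-\varphi(1/2)|\le\frac\epsilon N\,\frac{\lambda v_0\,e^NN!}{|N+\lambda v_0-iN|^{N+1}}\le\frac\epsilon N\,\frac{e^NN!}{(\sqrt2N)^N}\le2^{-N/2}.$$

On the other hand $X(v_0)-\varphi(1/2)=\epsilon/N$, so Theorem 1(b) gives $\|x-1/2\|_T\ge c/N$. Take $N=\lceil2\log_2(1/\eta)\rceil$.

**Part (c).** We estimate a Blaschke product, as in [10]. Let $N=m^{1-\epsilon}$, and let $\Sigma$ be the sum of $1/\lambda$ over the rates $\lambda\ge N$. It has mean $\epsilon\log m$ and variance at most $1/N$. Thus $\Sigma\ge\frac\epsilon2\log m$ with probability tending to one. Assume this event, and let two inputs have equal outputs.

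The Laplace transform $\hat D$ of $D=\Delta X$ is bounded by $C$ for $\operatorname{Re}s\ge\sigma'=\sigma+1$, and it vanishes at the rates in that half plane. Put $\ell=8/\epsilon$ and $s=\sigma'+\ell+it$ with $|t|\le N$. For large $m$, each rate $\lambda\ge N$ satisfies

$$\Big|\frac{s-\lambda}{s+\lambda-2\sigma'}\Big|^2=1-\frac{4\ell(\lambda-\sigma')}{(\lambda-\sigma'+\ell)^2+t^2}\le e^{-\ell/\lambda}.$$

Dividing $\hat D$ by these factors and applying the maximum principle gives $|\hat D(s)|\le Ce^{-\ell\Sigma/2}\le Cm^{-2}$.

The function $f(v)=e^{-(\sigma'+\ell)v}D(v)$ is $C$-Lipschitz on $[0,\infty)$. The kernel $Q(v)=N(\sin(Nv/4)/(Nv))^4$ has a bounded Fourier transform supported in $[-N,N]$. Hence $|\int_0^\infty f(v)Q(v-v_1)\,dv|\le CNm^{-2}$ for $v_1\ge0$. Also $\int_0^\infty Q(v-v_1)\,dv\ge c$ and $\int|v|Q(v)\,dv\le C/N$. Therefore $|f(v_1)|\le C/N$, and Theorem 1(b) gives the claim.

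**Part (d).** Rescale time so that $T=1$ and $L\ge1$. Constants now depend only on $\alpha$, and we may assume $m\ge7$. Let $s(v)$ be the inverse of the clock $r(s)$. Solving Equation 1 shows that Equation 4 holds for all $\lambda>0$, with

$$X(v)=\varphi(x(-s(v))),\qquad\alpha s'(v)=X(v).$$

Thus $D=\Delta X$ is bounded by one and is $CL$-Lipschitz. With $u=e^{-v}$, Lemma 5 applied to $uD$ gives $|D|\le CLe^v/m$.

The Laplace transform of $1*D=\alpha\,\Delta s$ also vanishes at $1,\dots,m$. By the bound just obtained, $u^2(1*D)$ is $CL/m$-Lipschitz in $u$. A second application of Lemma 5 gives $|\Delta s|\le CLe^{2v}/m^2$. For $v\le\alpha+1$, which covers the window,

$$|x(-s(v))-\bar x(-s(v))|\le C|D(v)|+L|\Delta s(v)|\le C(L/m+L^2/m^2).$$

The left side is also at most one, so it is at most $CL/m$.

### 5.4 Proof of Theorem 4

For $\tau>0$, let $\mathcal A_\tau$ be the Banach algebra of functions $f(\lambda)=\int_{[0,\infty)}e^{-\lambda v}\,d\nu(v)$ on $(\tau,\infty)$, with norm $\|f\|=\int e^{-\tau v}\,d|\nu|$. The norm of a vector or matrix is the sum of the norms of its entries. Note that $\|1/\lambda\|=1/\tau$, and $\|e^{-\lambda u}\|=e^{-\tau u}$ for $u\ge0$.

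By the Stone–Weierstrass and Riesz theorems, $\|f\|$ is the supremum of $|\sum\alpha_if(\lambda_i)|$ over finite sums with $|\sum\alpha_ie^{-\lambda_iv}|\le e^{-\tau v}$ for all $v\ge0$. A function belongs to $\mathcal A_\tau$ exactly when this supremum is finite. Hence $\|\int f_u\,du\|\le\int\|f_u\|\,du$ for integrals taken pointwise in $\lambda$.

Define the clock by $r(s)=\int_0^sa_1(x(-u))\,du$, and put $\xi(r(s))=x(-s)$. With $y=w-\varphi(\xi)$, Equation 2 becomes

$$w'=\lambda\big(B(\xi)y+Q(y,\xi)\big),\qquad B=A/a_1=ODO^{-1}. \tag{14}$$

Here $Q$ is analytic and begins with quadratic terms in $y$. The diagonal matrix $D$ has entries $d_1=1$ and $d_j\ge d$ for $j\ge2$, where $d>1$ is a constant. Let $U_j(r)=\int_0^rd_j(\xi)$. Constants below may depend on the inputs, but not on $\tau$.

**Lemma 6** *Let $x\in S$ and $y_0=B(\xi)^{-1}\varphi'(\xi)\xi'$. For all large $\tau$ and all $r\ge0$, $\|\lambda y(r)-y_0(r)\|\le C/\tau$.*

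**Proof of Lemma.** The substitution $\lambda y=y_0+O(\xi)\theta$ turns Equation 14 into $\theta'=\lambda D\theta+H(r,\theta)$, where

$$H=O^{-1}\Big(\lambda^2Q\big((y_0+O\theta)/\lambda,\xi\big)-y_0'-(O\circ\xi)'\theta\Big).$$

On $\|\theta\|\le1$, the map $H$ is bounded and Lipschitz, uniformly in $r$ and in large $\tau$. Consider the equations

$$\theta_j(r)=-\int_r^\infty e^{-\lambda(U_j(u)-U_j(r))}H_j(u,\theta(u))\,du$$

on families that are continuous in $r$ for each $\lambda$ and satisfy $\sup_r\|\theta(r)\|\le1$. The right side has norm and Lipschitz constant at most $C/\tau$, so there is a fixed point of norm at most $C/\tau$. The corresponding $w$ solves Equation 14 and lies in $J$. It is therefore the state of the unit. ∎

Now let $x,\bar x\in S$ have equal outputs on $\Lambda$. By Lemma 6, $b_\lambda(x)=h(\varphi(\xi(0))+y(0))$ belongs to $\mathcal A_\tau$ for large $\tau$. It thus extends to a bounded holomorphic function on $\operatorname{Re}\lambda>\tau$. By Lemma 4, the outputs agree at all rates.

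**The inputs agree to infinite order at the present time.** Insert a formal series $\sum\lambda^{-k}w_k(t)$ into Equation 2. This gives $w_0=\varphi(x)$, and $A(x)w_k=-\dot w_{k-1}$ plus a smooth function of $x,w_1,\dots,w_{k-1}$. By induction, for $k\ge1$,

$$w_k=(-A)^{-k}\varphi'(x)\,x^{(k)}+\text{a smooth function of }x,\dots,x^{(k-1)}.$$

By Equation 3, the sum up to order $k$ differs from the true state by at most $C_k\lambda^{-k-1}$ for large $\lambda$. So $b_\lambda(x)$ has an asymptotic expansion in powers of $1/\lambda$.

Its constant term $h(\varphi(x(0)))$ determines $x(0)$, because $(h\circ\varphi)'=\mu_0\ne0$. Its $k$th coefficient is $(-1)^k\mu_k(x(0))x^{(k)}(0)$ plus a function of lower derivatives. Since $\mu_k\ne0$, all derivatives of $x$ and $\bar x$ agree at zero. Hence $\delta=\xi-\bar\xi$ vanishes to infinite order at $r=0$.

**An equation for the difference.** Suppose $\delta$ is not identically zero, and let $R_0=\inf\{r:\delta(r)\ne0\}$. Put

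$$\gamma=D(\xi)O(\xi)^{-1}\int_0^1\varphi'(\bar\xi+t\delta)\,dt.$$

Since $c_1\ne0$, the first component $\gamma_1$ is nonzero on $[0,R_0]$. Fix $R>R_0$ such that it is nonzero on $[0,R]$.

Subtract the two copies of Equation 14, and use $\Delta y=\Delta w-\Delta\varphi$. This gives

$$\Delta w'=(\lambda B(\xi)+G)(\Delta w-\Delta\varphi)+\Delta B\,\lambda\bar y+\lambda\big(Q(\bar y,\xi)-Q(\bar y,\bar\xi)\big),$$

where $G=\lambda\int_0^1Q_y(\bar y+t\Delta y,\xi)\,dt$. By Lemma 6, $G$ is within $C/\tau$ of a continuous real matrix that does not depend on $\lambda$ or $\tau$. The last two terms, and $G\,\Delta\varphi$, have norm at most $C|\delta|$. Thus $\zeta=\lambda^{-1}O(\xi)^{-1}\Delta w$ satisfies $\|\zeta\|\le C$ and

$$\zeta'=\lambda D\zeta-\gamma\delta+E\zeta+f,\qquad\|E-E^0\|\le C/\tau,\qquad\|f\|\le C|\delta|/\tau, \tag{15}$$

where $E^0(r)$ is continuous, real, and independent of $\lambda$ and $\tau$. Define

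$$I(\tau)=\int_0^Re^{-\tau r}|\delta(r)|\,dr,\qquad N=I(\tau)+e^{-\tau R},\qquad n_j(r)=e^{-\tau r}\|\zeta_j(r)\|.$$

**The fast modes.** Integrate the $j$th row of Equation 15 from $r$ to $R$ with the factor $e^{-\lambda U_j}$, and take norms. Since $d_j\ge1$, we get $n_j(r)\le CN+C\int_r^R\sum_in_i$. By Gronwall's inequality, $n_j\le CN$ for all $j$. For $j\ge2$ we have $d_j\ge d$, and the same integration now gives

$$n_j(r)\le Ce^{-\tau R}+C\int_r^Re^{-\tau(d-1)(u-r)}\big(e^{-\tau u}|\delta(u)|+N\big)\,du.$$

Setting $r=0$, and separately integrating over $r$, we obtain for $j\ge2$

$$n_j(0)\le C\big(I(d\tau)+e^{-\tau R}+N/\tau\big),\qquad\int_0^Rn_j\le C\big(e^{-\tau R}+N/\tau\big). \tag{16}$$

**The slow mode.** Let $\chi(r)=\exp(-\int_0^rE^0_{11})$. The first row of Equation 15 reads

$$\big(e^{-\lambda r}\chi\zeta_1\big)'=e^{-\lambda r}\chi\Big(-\gamma_1\delta+(E_{11}-E_{11}^0)\zeta_1+\sum_{j\ge2}E_{1j}\zeta_j+f_1\Big).$$

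Integrating over $[0,R]$ and using Equations 15 and 16,

$$\Big\|\zeta_1(0)-\int_0^Re^{-\lambda r}\chi\gamma_1\delta\,dr\Big\|\le C\big(e^{-\tau R}+N/\tau\big).$$

The function $\chi\gamma_1\delta$ does not depend on $\lambda$. The integral therefore has norm exactly $\int_0^Re^{-\tau r}\chi|\gamma_1\delta|\,dr\ge cI(\tau)$. Hence

$$cI(\tau)\le n_1(0)+C\big(e^{-\tau R}+N/\tau\big). \tag{17}$$

**The output.** We have $h(w(0))=h(\bar w(0))$ and $\xi(0)=\bar\xi(0)$. The mean value formula and Lemma 6 give $\sum_j\ell_j\zeta_j(0)=0$, where $\ell_j$ is within $C/\tau$ in norm of the number $(\nabla h(\varphi)O)_j$ evaluated at $\xi(0)$. For $j=1$ this number is nonzero. Thus $n_1(0)\le C\sum_{j\ge2}n_j(0)$ for large $\tau$.

Combine this with Equations 16 and 17, and absorb the term $I(\tau)/\tau$ on the left. For some $C_1$ and all large $\tau$,

$$I(\tau)\le C_1\big(I(d\tau)+e^{-\tau R}\big).$$

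Because $\delta$ vanishes to infinite order at zero, $I$ decays faster than any power. So $C_1^jI(d^j\tau)\to0$ as $j\to\infty$, and iteration gives

$$I(\tau)\le\sum_{j\ge0}C_1^{j+1}e^{-d^j\tau R}\le Ce^{-\tau R}.$$

Letting $\tau\to\infty$ forces $\delta=0$ on $[0,R]$, contrary to $R>R_0$. Hence $\xi=\bar\xi$. The clocks then agree, and so do the histories.

### 5.5 Proof of Corollary 1

The histories of inputs in $K$ form a compact set under locally uniform convergence. The fading memory functions are exactly the continuous functions on this set, and by Equation 3 they include each $b_\lambda$.

If $\Lambda$ is complete, polynomials in the $b_\lambda$ are dense by the Stone–Weierstrass theorem, as in [1] and [14]. Sigmoidal perceptrons approximate every continuous function on a compact subset of $\mathbb R^m$ [2], so they may replace the polynomials. If $\Lambda$ confuses two inputs that differ at a time $-s\le0$, the delay $f(x)=x(-s)$ cannot be approximated.

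For the last statement, let $W(x)$ be the vector of the $m$ outputs. Theorem 3(a) with $\eta=e^{-m}$, together with $\|x-\bar x\|_T\le1$, gives

$$|f(x)-f(\bar x)|\le C/m+e^m|W(x)-W(\bar x)|_\infty.$$

The function $g(z)=\inf_{\bar x}\big(f(\bar x)+e^m|z-W(\bar x)|_\infty\big)$ is continuous, and $f(x)-C/m\le g(W(x))\le f(x)$. Approximating $g$ to within $1/m$ by a perceptron completes the proof.
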